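\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbv}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\df}{\mathrm{df}}
\newcommand{\ex}{\mathfrak{e}}
\newcommand{\PO}{P_\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Size of the chi-square rank test in matrix completion:\\ Sampling thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
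\maketitle

\begin{abstract}
The rank of a partially observed real matrix can be tested by comparing the least squares
residual with a $\chi^2$ quantile. This calibration is known to be correct for a fixed
well-posed matrix as the noise vanishes. We ask when it is correct for all matrices of the
tested rank and all noise levels at once. For a deterministic pattern with Gaussian noise, we
bound the size of the test in terms of the largest unobserved square submatrix, with no
assumption on the true matrix. For $n\times n$ matrices of fixed rank sampled at rate
$p\gg(\log n)/n$, we find the threshold: the size tends to the nominal level if
$p\gg((\log n)/n)^{2/3}$ and to one if $p\ll((\log n)/n)^{2/3}$. Over matrices of bounded
coherence the threshold is $n^{-2/3}$. In contrast, if the singular subspaces are incoherent
and fixed before sampling, then $p\gg(\log n)/n$ suffices, whatever the singular values are.
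\end{abstract}

\section{Introduction}

Matrix completion (e.g., \cite{CR,PBN}) reconstructs a low-rank matrix from some of its
entries, and many algorithms for it take the rank as an input. Shapiro, Xie and Zhang
\cite{SXZ} proposed a statistical test for choosing this input. A matrix of rank $r$ is fitted
to the $m$ observed entries by least squares, and the normalized residual is compared with the
$\chi^2$ distribution with $m-r(n_1+n_2-r)$ degrees of freedom. Their justification needs
neither random sampling nor incoherence. It assumes that the true matrix is identifiable and
satisfies a geometric {\it well-posedness condition}.

The existing theory of this test and its variants \cite{SXZ,SXZ2,ZCXSM} fixes the pattern and
the matrix and lets the noise tend to zero. It does not bound the probability of rejecting the
true rank at a given noise level. High-dimensional inference for matrix completion
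\cite{CFMY,XY} treats entries and linear forms, and assumes a known rank and a strong signal.
For other models, it is known that $\chi^2$ calibration can fail at singular points
\cite{Drton,ChenFang} (see \cite{Concordet} for recent results on semidefinite rank
constraints), and that it can fail when the dimension grows too fast with the sample size
\cite{Portnoy,HMZX}. Finite-sample bounds are available under a bound on the curvature of the
model \cite{AM}, but the curvature of the set of rank $r$ matrices is unbounded. For fully
observed matrices, the effective degrees of freedom of a rank $r$ fit are at least the parameter
count \cite{MCWZ,MW}. Those computations use the singular value decomposition, which no longer
gives the fit when entries are missing.

In this paper we study two questions: (i) Which feature of the pattern controls the largest
probability of rejecting a true rank? (ii) How many randomly placed entries make this
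probability close to the nominal level? For the first question, we bound the error in the level
by the side of the largest unobserved square submatrix, divided by the square root of the
degrees of freedom, times a constant depending on $r$. For the second, the answer for
$n\times n$ matrices of fixed rank is
\[
 m\asymp n^{4/3}(\log n)^{2/3}.
\]
This is far more than the $n\log n$ entries needed for completion. Between these two orders, a
typical pattern admits well-posed and identifiable matrices, with arbitrarily large singular
values, whose true rank is rejected with probability tending to one. These matrices depend on
the pattern. We also show that a quantitative form of well-posedness rules out such behavior at
every signal strength, and that it holds for fixed incoherent subspaces once $m\gg n\log n$. To
our knowledge, no bound on the size of this test was previously available when entries are
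missing.

The paper is organized as follows. Section \ref{sec-setup} describes the model and reduces the
size of the test to the mean of the statistic. Section \ref{sec-main} contains the results for
deterministic patterns. Section \ref{sec-random} gives the thresholds for random sampling, and
Section \ref{sec-concl} concludes. The proofs are in the Appendix.

By $\|\cdot\|$ we denote the Euclidean or Frobenius norm, and by $\|\cdot\|_2$ the operator
norm. Rows of matrices $U,V,A,B$ are written as column vectors $u_i,v_j,a_i,b_j$. The standard
normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. Positive constants
$c_r,C_r$ depend only on $r$ and may change from line to line. ``With high probability'' means
with probability tending to one.

\section{Rank test and problem set-up}\label{sec-setup}

\subsection{Definitions}

Let $\Omega\subset\{1,...,n_1\}\times\{1,...,n_2\}$ be the set of observed positions, with
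$m=|\Omega|\ge2$. We also view $\Omega$ as a bipartite graph on the rows and columns, and write
$i\sim j$ for $(i,j)\in\Omega$. Let $\bbv_\Omega$ be the space of matrices vanishing off
$\Omega$, and $\PO$ the projection onto it. For $r\ge1$, let $\M_r$ and $\M_{\le r}$ be the sets
of real matrices of rank $r$ and of rank at most $r$. Following \cite{SXZ}, $Y\in\M_r$ is
{\it well-posed} if $\PO$ is injective on the tangent space to $\M_r$ at $Y$.

We observe
\begin{equation}\label{model}
 M=\PO(Y^*)+Z,\qquad Y^*\in\M_{\le r},
\end{equation}
where $Z$ is a standard Gaussian vector in $\bbv_\Omega$. Since $\M_{\le r}$ is a cone, any
known common noise variance, and any number of replications, can be absorbed into $Y^*$. The
statistic and its nominal degrees of freedom are
\[
 T:=\inf_{Y\in\M_{\le r}}\|M-\PO(Y)\|^2,\quad \df:=m-r(n_1+n_2-r).
\]
Fix $\alpha\in(0,1)$. The test rejects rank $r$ if $T$ exceeds the $(1-\alpha)$-quantile
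$q_\alpha$ of $\chi^2_{\df}$.

\subsection{Size and excess}

\begin{definition}
The {\rm excess} of $Y^*\in\M_{\le r}$ is $\ex(Y^*):=\bbe T-\df$. For a class
$\Y\subset\M_{\le r}$ we put
\[
 \ex(\Y):=\sup_{Y^*\in\Y}\ex(Y^*),\quad
 \size(\Y):=\sup_{Y^*\in\Y}\bbp(T>q_\alpha).
\]
\end{definition}

Here $\bbe$ and $\bbp$ refer to the noise, so both quantities are functions of $\Omega$. Note
that $T\le\|Z\|^2$ and that $\sqrt T$ is Lipschitz in $Y^*$. Hence $\ex(Y^*)$ is continuous and
$\bbp(T>q_\alpha)$ is lower semicontinuous in $Y^*$, and both suprema can be taken over any
dense subset of $\Y$. In large problems the excess determines the size.

\begin{proposition}[Normal approximation]\label{pr-normal}
There is an absolute constant $C$ such that
\[
 {\rm Var}\big(\|Z\|^2-T\big)\le Cr(n_1+n_2)\log m
\]
for all $\Omega$ and $Y^*\in\M_{\le r}$. If $r(n_1+n_2)\log m=o(m)$, then
$(T-\df-\ex(Y^*))/\sqrt{2m}$ is asymptotically standard normal, uniformly in $Y^*$, and for
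every class $\Y$,
\begin{equation}\label{size}
 \size(\Y)=\Phi\big(\ex(\Y)/\sqrt{2m}-z_\alpha\big)+o(1).
\end{equation}
\end{proposition}

The proof uses a design-free bound on the prediction error, of the type obtained in
\cite{LRZZ}.

\section{Main theoretical results}\label{sec-main}

In this section the pattern is deterministic. We give two upper bounds on the excess, and then a
lower bound.

\subsection{A bound valid for all matrices}

Let $\beta(\Omega)$ be the largest $b\ge0$ such that some $b$ rows and $b$ columns form a
submatrix with no observed entry.

\begin{theorem}[Uniform upper bound]\label{th-hole}
Suppose that every row and column has at least $r$ observed entries and that $\df\ge2$. With
$K_r:=r(7\sqrt r)^r+21r^2$,
\begin{align*}
 \ex(\M_{\le r})&\le K_r(\beta(\Omega)+1),\\
 \size(\M_{\le r})&\le\alpha+K_r(\beta(\Omega)+1)/\sqrt{2\,\df}.
\end{align*}
\end{theorem}

The bound covers coherent matrices, matrices that are not well-posed, and matrices of rank less
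than $r$. The proof regresses first along rows and then along columns. The cost of stopping
after these two steps is a sum of products of leverage scores. We bound this sum with the help of
the reweighting lemma of Cohen et al.\ \cite{Cohen}.

\subsection{Quantitative well-posedness}

Let $n_1=n_2=n$ and $d:=m/n$. For $U,V\in\bbr^{n\times r}$ define
\begin{gather*}
 G_i:=\sum_{j:\,i\sim j}v_jv_j^\top,\qquad H_j:=\sum_{i:\,i\sim j}u_iu_i^\top,\\
 J(A,B):=\PO(AV^\top+UB^\top),\qquad A,B\in\bbr^{n\times r}.
\end{gather*}
A matrix $UV^\top\in\M_r$ is well-posed exactly when $\ker J$ has dimension $r^2$. We strengthen
this condition as follows.

\begin{definition}\label{def-wp}
The pair $(U,V)$ is {\rm $\e$-well-posed} if:
{\rm (i)} $d\ge1/\e$, all degrees of $\Omega$ lie in $[(1-\e)d,(1+\e)d]$, and all
$\|u_i\|^2,\|v_j\|^2$ are at most $\e$;
{\rm (ii)} all $\|G_i-I\|_2,\|H_j-I\|_2$ are at most $\e$;
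{\rm (iii)} $\ker J$ has dimension $r^2$, the nonzero eigenvalues of $J^*J$ are at least $1-\e$,
and at most $r^2$ of them exceed $1+\e$.
\end{definition}

Condition (iii) is a form of the near-isometry on the tangent space used in \cite{CR}.

\begin{theorem}[Negative excess at every signal strength]\label{th-neg}
There is $\e_r>0$ such that if $(U,V)$ is $\e_r$-well-posed, then for every
$D\in\bbr^{r\times r}$,
\[
 \ex(UDV^\top)\le-c_r\,n\min\{1,\,d\|D^{-1}\|^2\},
\]
where the minimum is read as $1$ if $D$ is singular.
\end{theorem}

\subsection{Patterns with large excess}

We say that a pattern is {\it generically identifiable} if almost every $Y\in\M_r$ is the only
matrix of rank $r$ with its observed entries.

\begin{definition}\label{def-path}
An {\rm anchored path} of order $k\ge1$ consists of an induced path
$j_0,i_1,j_1,\dots,i_k,j_k,i_{k+1}$ in $\Omega$ and a set of rows and columns disjoint from it,
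called the {\rm core}, with the following properties. Call the $2k$ interior vertices of the path
{\rm inner}, and all remaining vertices outside the core {\rm outer}. Then:
{\rm (i)} the pattern induced on the core is generically identifiable;
{\rm (ii)} every outer vertex has at least $r$ neighbors in the core;
{\rm (iii)} every inner vertex has at least $r$ neighbors off the path, and none in the core.
\end{definition}

\begin{theorem}[Lower bound]\label{th-path}
There is an absolute constant $c_0>0$ with the following property. Let $\Omega$ contain an
anchored path of order $k$. For almost every rank $r$ matrix $\bar Y$ on the core, there are
$Y_L\in\M_r$ such that, as $L\to\infty$, $L^{-2k-2}Y_L$ tends to $\bar Y$ extended by zeros and
\[
 \liminf_{L\to\infty}\ex(Y_L)\ge c_0(k+1)-1.
\]
\end{theorem}

In the construction, very large entries in the core determine the factors at all outer vertices.
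What remains on the path is a single constraint, that the product of $k+1$ moderate entries
equals a given number. The parameter count assigns one degree of freedom to this constraint.
However, noise lowers the mean logarithm of each of these entries, and restoring the product
costs an amount proportional to $k$. Small biases thus accumulate, as in the incidental parameter
problem of Neyman and Scott \cite{NS}.

\begin{remark}\label{rem-generic}
A pattern with an anchored path is generically identifiable, since the core determines the outer
factors and these determine the inner ones. By Lemma \ref{lem-core} below, almost every matrix in
$\M_r$ is then well-posed and identifiable within $\M_{\le r}$. As the excess is continuous, the
matrices $Y_L$ can be chosen to satisfy the hypotheses of \cite[Proposition IV.2]{SXZ}. Their
$r$-th singular values tend to infinity with $L$.
\end{remark}

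\section{Rank selection under random sampling}\label{sec-random}

Let $n_1=n_2=n$, and let each position belong to $\Omega$ independently with probability $p$. A
subspace with orthonormal basis $\bar U\in\bbr^{n\times r}$ has {\it coherence}
$(n/r)\max_i\|\bar u_i\|^2$. Let $\Y_\mu\subset\M_r$ consist of the matrices whose row and column
spaces have coherence less than $\mu$.

\begin{theorem}[Sampling thresholds]\label{th-random}
Fix $r$, and suppose that $p\le1/2$ and $\omega:=np/\log n\to\infty$. The following inequalities
hold with high probability, and the limits of sizes are in probability.

{\rm (i)} {\rm (All matrices.)} We have
\[
 \frac{c_0\log\omega}{4p}-1\le\ex(\M_{\le r})\le\frac{C_r\log(np)}{p}.
\]
Put $p_*:=((\log n)/n)^{2/3}$. Then $\size(\M_{\le r})\to\alpha$ if and only if
$p/p_*\to\infty$, and $\size(\M_{\le r})\to1$ if and only if $p/p_*\to0$.

{\rm (ii)} {\rm (All incoherent matrices.)} For fixed $\mu\ge200(r+1)$,
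\[
 c_0/p-1\le\ex(\Y_\mu)\le C_r\mu/p.
\]
Moreover, $\size(\Y_\mu)\to\alpha$ if and only if $n^{2/3}p\to\infty$, and $\size(\Y_\mu)\to1$
if and only if $n^{2/3}p\to0$.

{\rm (iii)} {\rm (Fixed subspaces.)} Let $\bar U,\bar V\in\bbr^{n\times r}$ be nonrandom
orthonormal bases with coherence $o(\omega)$, and
$\Y:=\{\bar UD\bar V^\top:D\in\bbr^{r\times r}\}$. Then $\ex(\Y)\le0$ and
$\size(\Y)\le\alpha+o(1)$.
\end{theorem}

For $np\ge(\log n)^2$ the two bounds in (i) have the same order. The upper one comes from Theorem
\ref{th-hole}, so the excess bound of that theorem is attained, up to a factor depending on $r$,
by typical patterns.

\begin{remark}
The sequential procedure of \cite{SXZ} returns the first rank $\hat r$ that is accepted. If the
true rank is $r$, then $\bbp(\hat r>r)\le\size(\M_{\le r})$. Thus for $p\gg p_*$, $\hat r$ is a
lower confidence bound for the rank with asymptotic level $1-\alpha$, uniformly over $\M_r$. For
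$p\ll p_*$ there are matrices in $\M_r$ with $\bbp(\hat r=r)\to0$. By Proposition
\ref{pr-normal}, adding $C_r\log(np)/p$ to $q_\alpha$ restores the asymptotic level in the whole
range of Theorem \ref{th-random}. For $(\log n)^2/n\le p\ll p_*$, no shift of smaller order does
so.
\end{remark}

\section{Conclusion}\label{sec-concl}

We have determined the sampling rates at which the $\chi^2$ rank test holds its level uniformly.
Well-posedness at a matrix gives the correct limit for that matrix, while uniform validity
depends on the unobserved submatrices of the pattern.

Our results assume Gaussian noise with a known common variance. The upper bounds concern the
global infimum $T$, whereas the lower bounds apply to the residual of any algorithm. The matrices
in the lower bound have entries of very different magnitudes, and we do not know the threshold
when all entries are comparable. We have also not determined the best dependence on $r$, or the
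limiting size when $p/p_*$ tends to a constant.

\appendix

\noindent{\bf Proof of Proposition \ref{pr-normal}.}
Let $\mathcal X$ be the closure of $\{\PO(Y-Y^*):Y\in\M_{\le r}\}$. Then
\[
 \xi(Z):=\|Z\|^2-T=\max_{x\in\mathcal X}\big(2\langle Z,x\rangle-\|x\|^2\big)
\]
is convex. Almost everywhere its gradient is $2\hat x$, where $\hat x$ is a maximizer. Let
$\mathcal B$ be the intersection of the cone $\PO(\M_{\le2r})$ with the unit ball, and
$w(Z):=\sup_{x\in\mathcal B}\langle Z,x\rangle$. Since $0\in\mathcal X$, we have
$\|\hat x\|^2\le2\langle Z,\hat x\rangle$, so $\|\hat x\|\le2w(Z)$. The Gaussian Poincar\'e
inequality gives ${\rm Var}\,\xi\le16\,\bbe w^2$.

Any $s$ quadratic polynomials in $t$ variables realize at most $(Cs)^t$ sign patterns \cite{PR}.
Apply this to $(AB^\top)_{ij}-l/m$, for $i\sim j$ and integers $|l|\le m$, where $A$ and $B$ have
$2r$ columns. Two points of $\mathcal B$ with the same signs are within distance $m^{-1/2}$. So
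$\mathcal B$ has an $m^{-1/2}$-net whose cardinality has logarithm $O(r(n_1+n_2)\log m)$. Since
$w(Z)$ is at most the maximum over this net plus $\|Z\|/\sqrt m$, the variance bound follows.

Finally, $T-\df-\ex(Y^*)=(\|Z\|^2-m)-(\xi-\bbe\xi)$. If $r(n_1+n_2)\log m=o(m)$, the last term
has variance $o(m)$ uniformly in $Y^*$, and $q_\alpha=\df+(z_\alpha+o(1))\sqrt{2m}$. The central
limit theorem for $\|Z\|^2$ completes the proof. \qed

\medskip
\noindent{\bf Two regressions.}
The following construction is used for both upper bounds. Let $Y^*=U_0V^\top$, where the factors
have $r$ columns. Suppose that all $G_i=\sum_{j:\,i\sim j}v_jv_j^\top$ are nonsingular, that each
column has at least $r$ observed entries, and that $\df\ge1$.

Let $P_1$ be the orthogonal projection of $\bbv_\Omega$ onto
$\LL_1:=\{\PO(AV^\top):A\in\bbr^{n_1\times r}\}$. Write $P_1Z=\PO(\hat AV^\top)$ and
$\hat U:=U_0+\hat A$. The rows of $\hat A$ are independent $N(0,G_i^{-1})$. Hence all
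$\hat H_j:=\sum_{i:\,i\sim j}\hat u_i\hat u_i^\top$ are nonsingular almost surely. The vector
$W:=(I-P_1)Z$ is independent of $\hat U$. Let $P_2$ be the projection onto
$\LL_2:=\{\PO(\hat UB^\top):B\in\bbr^{n_2\times r}\}$, and write $P_2W=\PO(\hat U\hat B^\top)$.
The fit $\hat U(V+\hat B)^\top$ has residual $R:=(I-P_2)W$, so $T\le\|R\|^2$.

The diagonal entries of $P_1$ and $P_2$ are
\[
 h_{ij}:=v_j^\top G_i^{-1}v_j,\qquad \hat h_{ij}:=\hat u_i^\top\hat H_j^{-1}\hat u_i
 \qquad(i\sim j).
\]
They lie in $[0,1]$. The $h_{ij}$ sum to $r$ in each row, and the $\hat h_{ij}$ sum to $r$ in
each column. Put $\kappa:=\sum_{i\sim j}h_{ij}\hat h_{ij}$.

\begin{lemma}\label{lem-two}
Given $\hat U$, the variable $\|R\|^2$ is distributed as the sum of $\chi^2_{\df}$ and an
independent nonnegative variable with mean $\kappa-r^2$.
\end{lemma}

\begin{proof}
Given $\hat U$, $\|R\|^2$ is a Gaussian quadratic form with matrix $(I-P_1)(I-P_2)(I-P_1)$. This
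matrix is positive semidefinite and is the identity on $(\LL_1+\LL_2)^\perp$. The space
$\LL_1\cap\LL_2$ contains the $r^2$-dimensional space
$\{\PO(\hat UXV^\top):X\in\bbr^{r\times r}\}$. So at least $\df$ eigenvalues equal one. The trace
is $m-rn_1-rn_2+\tr(P_1P_2)$. Since $P_1$ is block diagonal by rows and $P_2$ by columns, only
their diagonal entries contribute to $\tr(P_1P_2)$. Thus the trace is $\df+\kappa-r^2$.
\end{proof}

\begin{lemma}\label{lem-lev}
Suppose that any $r$ rows of $V$ are independent, and that every $b\times\ell$ submatrix has an
observed entry. Then
\[
 \kappa\le\big(r(7\sqrt r)^r+16r^2\big)b+5r^2\ell.
\]
The last term can be dropped if $v_j^\top(V^\top V)^{-1}v_j\le1/(4\ell)$ for all $j$.
\end{lemma}

\begin{proof}
We use \cite[Lemma 1]{Cohen}: for every $\lambda>0$, one can multiply at most $r/\lambda$ rows of
$V$ by numbers in $[0,1]$ so that the resulting matrix $\tilde V$ has all leverage scores
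$\tilde v_j^\top(\tilde V^\top\tilde V)^+\tilde v_j$ at most $\lambda$. Take $\lambda=1/(4\ell)$.
Under the additional hypothesis take $\tilde V=V$. Otherwise we may assume $n_2\ge5r\ell$, since
$\kappa\le rn_2$. In both cases $\tilde V$ has rank $r$. A change of basis in $\bbr^r$ does not
affect the $h_{ij}$, so assume $\tilde V^\top\tilde V=I$. Then $\|\tilde v_j\|^2\le1/(4\ell)$ and
$\sum_j\|\tilde v_j\|^2=r$.

Call row $i$ {\it bad} if some unit vector $x_i$ satisfies
$\sum_{j:\,i\sim j}(x_i^\top\tilde v_j)^2<1/(16b)$. We claim that at most $(7\sqrt r)^rb$ rows are
bad. Let $\delta:=(8r)^{-1/2}$. The unit sphere has a $\delta$-net with at most
$(1+2/\delta)^r\le(7\sqrt r)^r$ points. If the claim fails, there are $b$ bad rows whose vectors
$x_i$ lie within $\delta$ of one unit vector $x$.

Consider the sum $\sum_j(x^\top\tilde v_j)^2=1$. Columns with
$|x^\top\tilde v_j|<2\delta\|\tilde v_j\|$ contribute at most $4\delta^2r=1/2$. Fewer than $\ell$
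columns are unobserved in all of the $b$ rows, and they contribute at most $1/4$. Each remaining
column $j$ is observed in one of these rows $i$, and
$|x_i^\top\tilde v_j|\ge|x^\top\tilde v_j|/2$. Summing over the $b$ rows gives
$\sum_i\sum_{j:\,i\sim j}(x_i^\top\tilde v_j)^2\ge1/16$, which contradicts their being bad.

Each bad row, and each of the at most $4r\ell$ reweighted columns, contributes at most $r$ to
$\kappa$. At all other positions $G_i\succeq I/(16b)$ and $v_j=\tilde v_j$, so
$h_{ij}\le16b\|\tilde v_j\|^2$. These positions contribute at most
$16b\sum_j\|\tilde v_j\|^2\sum_{i:\,i\sim j}\hat h_{ij}=16r^2b$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th-hole}.}
By density we may assume that any $r$ rows of $V$ are independent. Lemma \ref{lem-lev} with
$b=\ell=\beta(\Omega)+1$ gives $\kappa\le K_r(\beta(\Omega)+1)$, and Lemma \ref{lem-two} gives the
bound on the excess. For $\df\ge2$ the density of $\chi^2_{\df}$ is at most $(2\,\df)^{-1/2}$, by
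Stirling's formula. Therefore adding an independent nonnegative variable with mean at most
$\kappa$ raises a tail probability by at most $\kappa/\sqrt{2\,\df}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th-neg}.}
Definition \ref{def-wp} is unchanged if $U$ and $V$ are multiplied on the right by orthogonal
matrices. So assume that $D$ is diagonal with entries $D_1\ge\dots\ge D_r\ge0$. Put
$\eta:=d\|D^{-1}\|^2\in(0,\infty]$. We choose a small $\eta_0=\eta_0(r)$ in Case 1, and then take
$\e$ small enough for both cases. Constants in $O(\cdot)$ depend only on $r$. Note that
$n\ge d\ge1/\e$.

\smallskip
{\it Case 1: $\eta\le\eta_0$.}
Put $\Gamma:=D^{-1}$, $\gamma:=\|\Gamma\|^2$ and $S:=m\gamma=n\eta$. Let $P$ be the projection
onto the range of $J$, and let $(A,B):=J^+Z$. In this case we write $W:=(I-P)Z$. Then $W$ is
independent of $(A,B)$ and $\bbe\|W\|^2=\df$. The covariance $\Sigma=(J^*J)^+$ of $(A,B)$
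satisfies
\begin{equation}\label{cov}
 (1+\e)^{-1}(I-\Pi)\preceq\Sigma\preceq(1-\e)^{-1}I
\end{equation}
for a projection $\Pi$ of rank at most $2r^2$. Define an operator $\K=(\K_1,\K_2)$ on
$\bbv_\Omega$ by $\K X:=(XB\Gamma,X^\top A\Gamma)$. Its adjoint is
$\K^*(A',B')=\PO(A'\Gamma B^\top+A\Gamma B'^\top)$. Set $(A',B'):=\K W$ and consider the fit
\[
 (UD+A+A')\,\Gamma\,(VD+B+B')^\top\in\M_{\le r}.
\]
Its residual is $W-(J+\K^*)\K W-X_0-X_1$, where $X_0:=\PO(A\Gamma B^\top)$ and
$X_1:=\PO(A'\Gamma B'^\top)$. The first two terms are odd in $W$, the last two are even, and
$J^*W=0$. Hence
\begin{multline}\label{expand}
 \ex(Y^*)\le-2\bbe\|\K W\|^2+\bbe\|(J+\K^*)\K W\|^2\\ +\bbe\|X_0+X_1\|^2.
\end{multline}
We estimate these terms. Let $\rho_i:=\sum_{j:\,i\sim j}\|\Gamma b_j\|^2$. By \eqref{cov},
$\bbe\rho_i=O(\eta)$ and $\bbe\rho_i^2=O(\eta^2)$. Both $\K_1\K_1^*$ and $\K_1^*\K_1$ are block
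diagonal by rows, with positive semidefinite blocks of trace $\rho_i$. The same holds for $\K_2$
with columns in place of rows.

(a) We have $\bbe\|\K W\|^2=\bbe\tr(\K^*\K)-\tr(P\,\bbe\K^*\K)$. By \eqref{cov} and the degree
bounds, the first term is
\[
 \sum_{i\sim j}\bbe\big(\|\Gamma a_i\|^2+\|\Gamma b_j\|^2\big)=(2+O(\e))S.
\]
For a unit vector $z$ we have $\bbe\|\sum_jz_j\Gamma b_j\|^2\le\|\Sigma\|_2\gamma$, and likewise
for the $a_i$. So $\|\bbe\K^*\K\|_2=O(\gamma)$, and the second term is $O(n\gamma)=O(\e)S$. Thus
$\bbe\|\K W\|^2=(2+O(\e))S$.

(b) The covariance of $\K W$ is at most $\bbe\K\K^*$, whose operator norm is $O(\eta)=O(\e)S$. At
most $r^2$ eigenvalues of $J^*J$ exceed $1+\e$, and by Definition \ref{def-wp}(ii) none exceeds
$2(1+\e)$. With (a), this gives $\bbe\|J\K W\|^2\le(2+O(\e))S$.

(c) By the block structure,
$\bbe\|\K^*\K W\|^2\le\bbe\tr[(\K^*\K)^2]=O(n\eta^2)=O(\eta)S$.

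(d) Let $\Sigma_{ij}:=\bbe a_ib_j^\top$. The formula for fourth Gaussian moments gives
\[
 \bbe(a_i^\top\Gamma b_j)^2\le\gamma\|\Sigma\|_2^2+2\gamma\|\Sigma_{ij}\|^2.
\]
Since $\sum_{i,j}\|\Sigma_{ij}\|^2\le\|\Sigma\|^2=O(n)$, we get $\bbe\|X_0\|^2\le(1+O(\e))S$.

(e) Given $(A,B)$, the vector $a_i'$ is centered Gaussian, and its mean squared norm is at most
$\rho_i$. So $\bbe\|a_i'\|^4\le3\bbe\rho_i^2=O(\eta^2)$, and likewise for $b_j'$. By
Cauchy--Schwarz, $\bbe\|X_1\|^2=O(m\gamma\eta^2)=O(\eta^2)S$.

Insert (a)--(e) in \eqref{expand} and bound the cross terms by Cauchy--Schwarz. For small $\e$ and
$\eta_0$ this gives
\[
 \ex(Y^*)\le\big(-4+2+1+O(\e+\sqrt\eta)\big)S\le-n\eta/2.
\]

{\it Case 2: $\eta>\eta_0$.}
Now $D_r^2\le rd/\eta_0=O(d)$. Apply the two regressions with $U_0=UD$, and use their notation.
Since $h_{ij}\le2\e$, Lemma \ref{lem-two} gives $\bbe\|R\|^2\le\df+2\e rn$. It suffices to show
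that a third regression lowers this mean by at least $c_rn$, with $c_r$ independent of $\e$.

Let $w$ and $f$ be the last columns of $V+\hat B$ and $\hat B$, respectively. Put
$E_i:=\PO(e_iw^\top)$ and $F_i:=\PO(e_if^\top)$, where $e_i$ is a coordinate vector. Optimizing
over the last column of the left factor gives
\[
 T\le\|R\|^2-\Delta,\qquad\Delta:=\sum_i\langle R,E_i\rangle^2/\|E_i\|^2.
\]
Let $Q$ be the projection onto $(\LL_1+\LL_2)^\perp$. Given $\hat U$, the vector $QR=QW$ is
standard Gaussian in the range of $Q$. It is independent of $(I-Q)W$, which determines both
$(I-Q)R$ and $\hat B$. Also $QE_i=QF_i$, because $E_i-F_i\in\LL_1$. By Cauchy--Schwarz it follows
that
\begin{equation}\label{gain}
 \bbe\Delta\ge\bbe\sum_i\frac{\|QF_i\|^2}{\|E_i\|^2}
 \ge\frac{\big(\sum_i\bbe\|QF_i\|^2\big)^2}{\sum_i\bbe\big(\|F_i\|^2\|E_i\|^2\big)}.
\end{equation}

Let $s_j:=(\hat H_j^{-1})_{rr}$. We have
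$f_j=\sum_{i:\,i\sim j}(\hat H_j^{-1}\hat u_i)_rW_{ij}$, and the squares of these coefficients sum
to $s_j$. The covariance of $W$ is at most $I$. Its entries in one column are independent, with
variances $1-h_{ij}\ge1/2$. So, given $\hat U$, the vector $f$ is centered Gaussian with
covariance at most ${\rm diag}(s_j)$, and $f_j$ has variance at least $s_j/2$.

We claim that
\begin{equation}\label{sj}
 \bbe s_j\ge c_r/d,\qquad\bbe s_j^2=O(d^{-2}).
\end{equation}
Indeed, restrict $\hat U$ to the $d_j$ rows adjacent to $j$. Then $1/s_j$ is the squared distance
from its last column to the span of the others. Thus
$\bbe(1/s_j)\le\bbe(\hat H_j)_{rr}=O(D_r^2+d)=O(d)$, and Jensen's inequality gives the first
bound. Given the other columns, the last one has independent Gaussian entries with variances
$1/(G_i)_{rr}\ge1/2$. So $2/s_j$ stochastically dominates $\chi^2_{d_j-r+1}$, which gives the
second bound.

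The diagonal entries of $I-Q$ lie in $[0,1]$ and sum to at most $2rn$. Therefore
\begin{align*}
 \sum_i\bbe\|(I-Q)F_i\|^2&\le\bbe\sum_{i\sim j}(I-Q)_{ij,ij}\,s_j\\
 &\le\Big(2rn\sum_{i\sim j}\bbe s_j^2\Big)^{1/2}=O(n/\sqrt d).
\end{align*}
On the other hand, $\sum_i\bbe\|F_i\|^2\ge c_rn$ by \eqref{sj}. For small $\e$ the numerator in
\eqref{gain} is thus at least $c_rn^2$. Also $\bbe\|F_i\|^4=O(1)$ by \eqref{sj}, and
$\|E_i\|^2\le2(G_i)_{rr}+2\|F_i\|^2$. So the denominator is $O(n)$, and $\bbe\Delta\ge c_rn$. \qed

\medskip
For the lower bound we need to exclude approximate completions that escape to infinity.

\begin{lemma}\label{lem-core}
Let $\Omega$ be generically identifiable. Almost every $\bar Y\in\M_r$ is well-posed and has the
following property. If $Y_\nu\in\M_{\le r}$ and $\PO(Y_\nu-\bar Y)\to0$, then
$\|Y_\nu-\bar Y\|=O(\|\PO(Y_\nu-\bar Y)\|)$.
\end{lemma}

\begin{proof}
Either almost every point of $\M_r$ is well-posed, or almost every point is a nonisolated
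completion of its observed entries \cite[Theorem III.4]{SXZ}. Identifiability excludes the second
case.

Let $\mathcal N$ be the set of limits of $\PO(Y_\nu)$ with $Y_\nu\in\M_{\le r}$ and
$\|Y_\nu\|\to\infty$. Then $\{0\}\times\mathcal N$ is contained in
$\overline{\mathcal G}\setminus\mathcal G$, where
\[
 \mathcal G:=\{(Y/\|Y\|^2,\PO(Y)):0\ne Y\in\M_{\le r}\}.
\]
For a semialgebraic set, $\overline{\mathcal G}\setminus\mathcal G$ has smaller dimension than
$\mathcal G$ \cite[Proposition 2.8.13]{BCR}. So $\mathcal N\cup\PO(\M_{\le r-1})$ has dimension
less than $\dim\M_r$. Its preimage in $\M_r$ is a null set, since $\PO$ is an immersion almost
everywhere.

Take $\bar Y$ outside this preimage, well-posed and uniquely completable. Then $Y_\nu$ is
bounded, and each of its limit points has rank $r$ and hence equals $\bar Y$. The estimate follows
because $\PO$ is an immersion at $\bar Y$.
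\end{proof}

\noindent{\bf Proof of Theorem \ref{th-path}.}
{\it Step 1: the product constraint.} For $a>0$ let $\phi(x):=\log\max\{|x|/a,1/2\}$. This function
has Lipschitz constant $2/a$. For $\zeta_0\sim N(0,1)$, Taylor's formula gives
$\bbe\phi(a+\zeta_0)=-1/(2a^2)+O(a^{-3})$. Fix $a$ so large that this mean is negative, and put
$c_0:=(a\,\bbe\phi(a+\zeta_0)/2)^2$.

Let $\mathcal H:=\{x\in\bbr^{k+1}:\prod_lx_l=a^{k+1}\}$. On $\mathcal H$ we have
$\sum_l\phi(x_l)\ge0$. For a standard Gaussian vector $\zeta\in\bbr^{k+1}$, this implies
\[
 (2/a)\sqrt{k+1}\,\dist(a{\bf1}+\zeta,\mathcal H)\ge-\textstyle\sum_l\phi(a+\zeta_l).
\]
Taking means and using Jensen's inequality,
\begin{equation}\label{hyper}
 \bbe\dist^2(a{\bf1}+\zeta,\mathcal H)\ge c_0(k+1).
\end{equation}

{\it Step 2: the matrices.} Let $\bar Y=\bar U\bar V^\top$ satisfy Lemma \ref{lem-core} for the
core, with any $r$ rows of $\bar U$, and of $\bar V$, independent. For each outer vertex $w$ off
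the path choose $g_w\in\bbr^{r-1}$, so that any $r-1$ of these vectors are independent. Put
$K:=L^{k+1}$. Define $Y_L:=UV^\top$ by assigning the following rows of $U$ and $V$:
\begin{itemize}
\item $K\bar u_i$ and $K\bar v_j$ in the core;
\item $L(0,g_w)$ at an outer vertex $w$ off the path;
\item $u_{i_l}:=L^{1-l}e_1$ and $v_{j_l}:=aL^le_1$ on the path.
\end{itemize}
The path entries $(i_{l+1},j_l)$, $0\le l\le k$, equal $a$. The path entries $(i_l,j_l)$,
$1\le l\le k$, equal $aL$. All other observed entries at inner vertices are zero.

Fix $Z$, take $Y^*=Y_L$ and let $L\to\infty$. From now on, constants in $O(\cdot)$ may depend on
everything except $L$. Choose $\hat Y\in\M_{\le r}$ with squared residual at most $T+1/L$. Since
$T\le\|Z\|^2$, we have $\PO(\hat Y-Y_L)=O(1)$.

{\it Step 3: core and outer vertices.} By Lemma \ref{lem-core}, the core block of $K^{-2}\hat Y$
is $\bar Y+O(K^{-2})$. The map from pairs of full-rank factors to $\M_r$ is a submersion, and a
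rank $r$ factorization is unique up to a change of basis. So we can write
$\hat Y=\hat U\hat V^\top$ with
\begin{equation}\label{pin}
 \hat u_i=u_i+a_i/K,\quad\hat v_j=v_j+b_j/K,\quad a_i,b_j=O(1),
\end{equation}
in the core. For an outer row $i$ and its core neighbors $j$ we have
$(\hat u_i-u_i)^\top\hat v_j=O(1)$ and $\hat v_j/K\to\bar v_j$. There are at least $r$ such
neighbors, so $\hat u_i-u_i=O(1/K)$. The same applies to columns. Hence \eqref{pin} holds at all
outer vertices as well.

{\it Step 4: inner vertices.} Write $\hat u_{i_l}=(t_l,u_l')$ and $\hat v_{j_l}=(s_l,v_l')$ with
$t_l,s_l\in\bbr$. For an inner row $i_l$ and a neighbor $j$ off the path, \eqref{pin} gives
\begin{equation}\label{anchor}
 \hat Y_{i_lj}=Lg_j^\top u_l'+O(\|\hat u_{i_l}\|/K).
\end{equation}
The left side is $O(1)$ and these $g_j$ span $\bbr^{r-1}$. So
$\|u_l'\|=O(L^{-1})(1+|t_l|/K)$, and similarly $\|v_l'\|=O(L^{-1})(1+|s_l|/K)$. At the two ends of
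the path these bounds follow from \eqref{pin}. Thus a path edge whose endpoints have first
coordinates $t$ and $s$ has fitted value
\begin{equation}\label{edge}
 ts+O(L^{-2})(1+|t|/K)(1+|s|/K).
\end{equation}
At the ends, $s_0=a+o(1)$ and $t_{k+1}=L^{-k}(1+o(1))$.

We first go along the path for $l=1,\dots,k$. If $1/s_{l-1}=O(1)$, then \eqref{edge} for the
bounded entry $(i_l,j_{l-1})$, divided by $|s_{l-1}|$, gives $t_l=O(1)$. The entry $(i_l,j_l)$ is
$aL+O(1)$, which then forces $1/s_l=O(1/L)$. So all $t_l$ are bounded.

Next we go back for $l=k,\dots,1$. If $1/t_{l+1}=O(L^k)$, the bounded entry $(i_{l+1},j_l)$ gives
$|s_l|\le O(L^k)+O(L^{-3})|s_l|$. So $s_l=O(L^k)$, and the entry $(i_l,j_l)$ gives
$1/t_l=O(L^{k-1})$.

Consequently all fitted factors on the path are $o(K)$, and the error terms in \eqref{anchor} and
\eqref{edge} are $o(1)$. The fitted entries at $(i_{l+1},j_l)$ are $t_{l+1}s_l+o(1)$. They are
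bounded, and
\begin{equation}\label{prod}
 \prod_{l=0}^kt_{l+1}s_l=s_0t_{k+1}\prod_{l=1}^kt_ls_l\to a^{k+1}.
\end{equation}

{\it Step 5: counting.} Consider the $m-2k-1$ observed positions that are not path edges. By
\eqref{pin} and \eqref{anchor}, up to $o(1)$ the entry $(\hat Y-Y_L)_{ij}$ equals
\begin{itemize}
\item $a_i^\top\bar v_j+\bar u_i^\top b_j$ if $i$ and $j$ are in the core;
\item $a_i^\top\bar v_j$ if $i$ is outer and $j$ is in the core;
\item $0$ if $i$ and $j$ are outer;
\item $g_j^\top(Lu_l')$ if $i=i_l$ is inner;
\end{itemize}
and symmetrically with rows and columns interchanged. As the vectors $a_i,b_j,Lu_l',Lv_l'$ vary,
these expressions range over a linear space $\LL$ that does not depend on $L$ or $Z$. Each inner
vertex supplies $r-1$ parameters and each other vertex supplies $r$. The core parameters have a
kernel of dimension at least $r^2$. Hence $\dim\LL\le r(n_1+n_2-r)-2k$, and $\LL$ has codimension
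at least $\df-1$.

Let $Z'$ be the noise off the path edges, and $\zeta_l:=Z_{i_{l+1}j_l}$. By \eqref{prod},
\[
 \liminf_{L\to\infty}T\ge\dist^2(Z',\LL)+\dist^2(a{\bf1}+\zeta,\mathcal H).
\]
Fatou's lemma and \eqref{hyper} give $\liminf\bbe T\ge\df-1+c_0(k+1)$. \qed

\begin{lemma}\label{lem-rand}
In the setting of Theorem \ref{th-random}, let $1\le\tau\le(\log\omega)/4$,
$k:=\lfloor\tau/p\rfloor$ and $s:=\lfloor ne^{-2\tau}/8\rfloor$. With high probability $\Omega$
contains an anchored path of order $k$ whose core has $\lfloor s/(r+1)\rfloor$ rows and $s$
columns.
\end{lemma}

\begin{proof}
Note that $ps/\log n\to\infty$, that $k\le n$, and that $(1-p)^{k+1}\ge e^{-2\tau-1}$. Since
$1/(2e)>1/8$, a binomial variable with $\lfloor n/2\rfloor-1$ trials and success probability
$(1-p)^{k+1}$ is at least $s$ with high probability.

Split the rows, and the columns, into two halves. Start the path at a column $j_0$ of the first
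half, and call the other vertices of the first halves candidates. At each step reveal the edges
from the current endpoint to the candidates. Choose one neighbor as the next vertex, and remove
all these neighbors from the candidates. This produces an induced path. Each side is thinned at
most $k+1$ times, so with high probability it always retains at least $s$ candidates. The
probability of stopping before $2k+1$ steps is at most $o(1)+(2k+1)e^{-ps}=o(1)$.

Next reveal the edges between the inner vertices and the second halves. With high probability
every inner vertex has at least $r$ neighbors there, and at least $s$ rows and $s$ columns there
have no inner neighbor. Choose the core among the latter. No edge between the core and a core or
outer vertex has been revealed. By Chernoff's bound, with high probability each such vertex has at
least $p\lfloor s/(r+1)\rfloor/2\gg\log n$ neighbors in the core.

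It remains to check that the core is generically identifiable. We use \cite[Theorem 3]{PBN}.
Consider a pattern with $N_1\ge6r$ rows and at least $(r+1)(N_1-r)$ columns. Suppose that each
column has at least $\max\{12(\log(N_1/\delta)+1),2r\}$ observed entries, placed uniformly and
independently across columns. Then the pattern is generically identifiable with probability at
least $1-\delta$. Apply this with $\delta=1/n$, conditionally on the column degrees of the core.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th-random}.}
With high probability all degrees are $(1+o(1))np$. Hence $m=(1+o(1))n^2p$, and \eqref{size}
applies.

(i) Let $b:=\lceil3\log(np)/p\rceil$. The probability that some $b\times b$ submatrix is
unobserved is at most $(en/b)^{2b}e^{-pb^2}\le(np)^{-b}\to0$. So Theorem \ref{th-hole} gives the
upper bound. Lemma \ref{lem-rand} with $\tau=(\log\omega)/4$ and Theorem \ref{th-path} give the
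lower bound. If $np\ge n^{1/10}$, these bounds show that
\[
 \ex(\M_{\le r})/\sqrt m\asymp\frac{\log n}{np^{3/2}}=(p_*/p)^{3/2}.
\]
If $np<n^{1/10}$, both $\ex(\M_{\le r})/\sqrt m$ and $p_*/p$ tend to infinity. The statements about
the size now follow from \eqref{size}.

(ii) Let $b:=\lceil16\mu r/p\rceil$ and $\ell:=\lfloor n/(4\mu r)\rfloor$. The probability that
some $b\times\ell$ submatrix is unobserved is at most $4^ne^{-pb\ell}\le4^ne^{-2n}\to0$. For
matrices in $\Y_\mu$ the leverage scores of $V$ are at most $\mu r/n\le1/(4\ell)$. As $\Y_\mu$ is
open in $\M_r$, we may assume that any $r$ rows of $V$ are independent. Lemmas \ref{lem-two} and
\ref{lem-lev} give the upper bound.

For the lower bound use Lemma \ref{lem-rand} with $\tau=1$. For large $n$ both sides of the core
have at least $n/(60(r+1))$ vertices. The rank $r$ matrices on the core with both coherences less
than $3$ form an open set. This set is nonempty, as one sees by repeating the coordinate vectors
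of $\bbr^r$ as rows of the factors. Choose $\bar Y$ in Theorem \ref{th-path} from this set. Its
extension by zeros has coherences less than $180(r+1)<\mu$, so $Y_L\in\Y_\mu$ for large $L$. This
gives $\ex(\Y_\mu)\ge c_0/p-1$. Now apply \eqref{size}, noting that
$p\sqrt m=(1+o(1))(n^{2/3}p)^{3/2}$.

(iii) Put $U:=\bar U/\sqrt p$ and $V:=\bar V/\sqrt p$. All $\|u_i\|^2$ and $\|v_j\|^2$ are
$o(1/\log n)$. Each of $G_i$, $H_j$ and $J^*J$ is therefore a sum of independent positive
semidefinite matrices of norm $o(1/\log n)$. The means of $G_i$ and $H_j$ equal $I$. The mean of
$J^*J$ has quadratic form $\|A\bar V^\top+\bar UB^\top\|^2$. Its eigenvalues are $0$ and $2$, each
with multiplicity $r^2$, and $1$ otherwise, and its kernel is contained in $\ker J$. By the matrix
Bernstein inequality \cite{Tropp} and a union bound, with high probability all these matrices are
within $\e_r$ of their means in operator norm. So $(U,V)$ is $\e_r$-well-posed. Theorem
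\ref{th-neg} and \eqref{size} complete the proof. \qed

\end{document}
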